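# Comparing and Averaging Fitted Bayesian Models with Log-Concave Priors and Bounded, Power-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a difference between two Bayesian predictive criteria be before it shows that one fitted model predicts better than the other? We answer this question up to logarithmic factors, in finite samples, under three conditions: the priors are log-concave on compact convex sets, a fixed power of each smooth likelihood term is concave, and the likelihood ratios are bounded. The observations are independent draws from an arbitrary distribution, and the models may have any dimension.

We prove that the log pseudo-Bayes factor estimates $n$ times the realized difference in Kullback-Leibler discrepancy with error $O(L^2s+L^{9/2})$. Here $s^2$ is the observed sum of squared pointwise score differences, $L=\log(n/\delta)$, and $\delta$ is the failure probability. The same holds for the posterior averaged discrepancy. As a consequence, explicit weights on $K$ fitted models predict as well as the best of them, with leading constant one and remainder $O(\log^{9/2}(nK/\delta)/n)$, although no observation is held out. Examples show that the error bound fails for the posterior mode, and for priors that are not log-concave.

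## 1 Introduction

Predictive criteria for Bayesian models estimate the Kullback-Leibler (K-L) discrepancy after correcting for the double use of the data. Examples are the pseudo-Bayes factor (Geisser and Eddy, 1979), WAIC (Watanabe, 2010), and the three criteria of Zhou (2011), which address the plug-in, posterior averaged and posterior predictive discrepancies. Their usual justification is asymptotic unbiasedness for a fixed model.

### Original and fitted models

Zhou (2011) stresses that the standard Bayes factor compares models before fitting, while the analyst will use them after fitting. He asks what size of difference between criteria is meaningful. He also suggests using predictive Bayes factors to discard poor models and to weight the rest.

Unbiasedness does not settle these matters. Each observation helps to fit the predictions for all the others, so the terms of a criterion are dependent. Moreover, two large models often make almost the same predictions. A useful error bound must then scale with their disagreement, however complex each model may be.

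### The goal of the study

We prove such a bound for i.i.d. data and for models satisfying the concavity and boundedness conditions C1–C3 below. Nothing is assumed about dimension, identifiability, posterior normality, correct specification, or the relation between the models. The bound yields a sharp oracle inequality for averaging. If the true density also has bounded ratio to the candidates, it yields an oracle inequality for leave-one-out selection.

### The structure of the article

Section 2 reviews earlier guarantees, proves the error bound and gives two counterexamples. Section 3 treats averaging and selection. Section 4 concludes.

### Notation

Let $y=(y_1,\ldots,y_n)$ and a future observation $\tilde y$ be independent draws from $F$. In regression, an observation includes its covariates. Model $k$ has density $g_k(z|\theta)$ and prior $\pi_k$ on $\Theta_k$. For a finite data set $S$, its posterior mean is written $\langle\cdot\rangle_S$. The score $u_k$ is either

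$$u_k(z;S)=\log\langle g_k(z|\theta)\rangle_S=\log p_k(z|S)\qquad\text{or}\qquad u_k(z;S)=\langle\log g_k(z|\theta)\rangle_S .$$

These are the *predictive* and *posterior averaged* scores. For two models, put $D=u_1-u_2$ and $D_i=D(y_i;y_{-i})$, and define

$$\eta_{12}=nE_{\tilde y}D(\tilde y;y),\qquad \hat\eta_{12}=\sum_iD_i,\qquad s_{12}^2=\sum_iD_i^2 .$$

The target $\eta_{12}$ is random, because it compares the models as fitted to all $n$ observations. For the predictive score,

$$\eta_{12}=n\{\mathrm{KL}(F,p_2(\cdot|y))-\mathrm{KL}(F,p_1(\cdot|y))\}$$

whenever these divergences are finite, and $\hat\eta_{12}$ is the log pseudo-Bayes factor.

## 2 A Scale of Evidence for Fitted Models

### 2.1 Available guarantees

**Asymptotic equivalence.** Stone (1977) and Watanabe (2010) relate leave-one-out scores to information criteria for a fixed model. There is also an exact identity,

$$\sum_i\log p(y_i|y_{-i})=\sum_i\log p(y_i|y)-\sum_i\log\{\langle g(y_i|\theta)\rangle_y\langle 1/g(y_i|\theta)\rangle_y\}.$$

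Thus the pseudo-Bayes factor has the form of Zhou's predictive Bayes factor, with the last sum in place of the trace penalty. Our results concern this version.

**Standard errors and stability.** Vehtari, Gelman and Gabry (2017) attach to $\hat\eta_{12}$ a standard error that is essentially $s_{12}$ after centering. It treats the $D_i$ as independent, and Sivula et al. (2020) show that it can mislead when the models predict similarly. Central limit theorems for cross-validation (Austern and Zhou, 2020; Bayle et al., 2020) apply to a comparison if the *difference* of the losses is stable relative to its own variance. Bayle, Janson and Mackey (2025) show that this does not follow from stability of each procedure. For high-dimensional logistic regression, Park and Lee (2026) obtain asymptotic intervals for realized losses.

**Oracle inequalities.** Bounds based on data splitting, such as those of van der Laan, Dudoit and Keleş (2004), compare with candidates fitted to part of the sample. Without splitting, sharp inequalities with fast remainders are known for projections and affine estimators in Gaussian regression (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). We know of no comparable result for nonlinear posterior predictions with general likelihoods.

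### 2.2 Accuracy of the pseudo-Bayes factor

Fix $0<\alpha\le1$ and $b\ge1$. Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$ and $b$.

**Theorem 2.1.** *Let $y_1,\ldots,y_n$, $n\ge2$, be independent draws from any distribution $F$. Suppose that models $k=1,2$ satisfy the following conditions, for all $z$ in a set of $F$-probability one.*

*C1: $\Theta_k$ is a compact convex set of any finite dimension, and $\pi_k$ is a log-concave probability measure on it.*

*C2: $\log g_k(z|\theta)$ is twice continuously differentiable in $\theta$, and $g_k(z|\theta)^\alpha$ is concave in $\theta$.*

*C3: $e^{-b}\le g_k(z|\theta)/g_0(z)\le1$ on $\Theta_k$, for a positive function $g_0$ common to the models.*

*Let $0<\delta\le1/2$ and $L=\log(n/\delta)$. For either score, with probability at least $1-\delta$,*

$$|\hat\eta_{12}-\eta_{12}|\le C(L^2s_{12}+L^{9/2}),\tag{2.1}$$

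$$|s_{12}^2-nE_{\tilde y}D(\tilde y;y)^2|\le C(L^2s_{12}+L^{9/2}).\tag{2.2}$$

Up to powers of $L$, (2.1) is the empirical Bernstein bound that a fresh test sample of size $n$ would give.

The conditions cover logit, probit and complementary log-log regression when the linear predictor is bounded on the support of the prior. The constants depend on that bound, but not on the number of covariates or their distribution. Also covered are known-variance normal regression with bounded responses and predictions, and mixtures of fixed densities with bounded ratios under a log-concave prior on the weights.

The proof has two parts. First, posterior means have small high-order interactions among observations. Second, this lets us recover the leave-one-out error by extrapolation from errors in which a fraction of order at least $L^{-3}$ of the data is left out. Those errors are averages of sums with conditionally independent terms.

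### 2.3 Joint influence of observations

Consider one model. Dividing by $g_0$ changes neither the posterior nor $D$, so assume $e^{-b}\le g\le1$. For a data set $S=(z_i)$, write $g_i=g(z_i|\theta)$ and $X_i=1/g_i$. For a set $A$ of observations, let $g_A$ and $X_A$ be the corresponding products. Put $c_0=e^{2b}/\alpha$.

**Lemma 1.** *For every $S$ and smooth $h$, $\operatorname{Var}_S h(X)\le c_0\langle|\nabla h(X)|^2\rangle_S$.*

*Proof.* We use the inequality of Brascamp and Lieb (1976). If $\nu\propto e^{-U}\pi$, with $\pi$ log-concave and $\nabla^2U$ positive definite, then

$$\operatorname{Var}_\nu\psi\le\int\nabla\psi'(\nabla^2U)^{-1}\nabla\psi\,d\nu .$$

Take $U=-\sum_i\log g_i+\epsilon|\theta|^2/2$, and let $G$ have rows $\nabla\log g_i$. Condition C2 gives $\nabla^2U\succeq\alpha G'G+\epsilon I$. The gradient of $h(X)$ in $\theta$ is $-G'\xi$, where $\xi_i=X_i\partial_ih$. Finally,

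$$G(\alpha G'G+\epsilon I)^{-1}G'\preceq I/\alpha .$$

Use $X_i\le e^b$ and let $\epsilon\to0$. □

For a function $h$ of finite data sets, define its deletion differences and their sizes by

$$\Delta_Ih(S)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}h(S\setminus J),\qquad |h|_k=\sup_S\Big\{\frac1{k!}\sum_{I\subseteq S,\,|I|=k}(\Delta_Ih(S))^2\Big\}^{1/2}.$$

We will use one counting inequality twice. Fix $S$, and suppose that numbers $a_A$ and functions $h_A$ satisfy

$$h(S\setminus J)=\sum_{A\subseteq J}a_A\,h_A(S\setminus J)\quad\text{for all }J\subseteq S.\tag{2.3}$$

Exchanging sums gives $\Delta_Ih(S)=\sum_{A\subseteq I}a_A\Delta_{I\setminus A}h_A(S\setminus A)$. Group the terms by $j=|A|$ and apply Cauchy–Schwarz to the $\binom kj$ terms in each group. Summing over $I\setminus A$ first, we obtain

$$\Big\{\frac1{k!}\sum_{|I|=k}(\Delta_Ih(S))^2\Big\}^{1/2}\le\sum_{j=0}^k\Big\{\frac1{j!}\sum_{|A|=j}a_A^2\Big\}^{1/2}\max_{|A|=j}|h_A|_{k-j}.\tag{2.4}$$

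**Lemma 2.** *If $|\phi(\theta)|\le1$, the function $h(S)=\langle\phi\rangle_S$ satisfies $|h|_k\le(2\sqrt{c_0})^k$ for all $k\ge0$.*

*Proof.* Fix $S$. Define the multilinear Appell polynomials $W_A(x)$ recursively by

$$x_J=\sum_{A\subseteq J}W_A(x)\langle X_{J\setminus A}\rangle_S .\tag{2.5}$$

By induction, $W_\emptyset=1$ and $\langle W_A(X)\rangle_S=0$ for $A\ne\emptyset$. Also $\partial_iW_A=W_{A\setminus i}$ if $i\in A$, and $\partial_iW_A=0$ otherwise.

We iterate the Poincaré inequality, a known device for functions with centered derivatives (Götze and Sambale, 2019). For $j\ge1$ and any coefficients $t_A$, Lemma 1 and induction on $j$ give

$$\Big\langle\Big(\sum_{|A|=j}t_AW_A\Big)^2\Big\rangle_S\le c_0\sum_i\Big\langle\Big(\sum_{|A|=j,\,A\ni i}t_AW_{A\setminus i}\Big)^2\Big\rangle_S\le c_0^j\,j!\sum_{|A|=j}t_A^2 .$$

By duality, $a_A=\langle\phi W_A\rangle_S$ satisfies $\sum_{|A|=j}a_A^2\le c_0^jj!$.

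Deleting $J$ reweights the posterior by $X_J$. Hence (2.5) yields

$$\langle\phi\rangle_{S\setminus J}=\frac{\langle\phi X_J\rangle_S}{\langle X_J\rangle_S}=\sum_{A\subseteq J}a_A\frac{\langle X_{J\setminus A}\rangle_S}{\langle X_J\rangle_S}=\sum_{A\subseteq J}a_A\langle g_A\rangle_{S\setminus J}.$$

This is (2.3), with $h_A$ the posterior mean of $g_A$. Note that $|g_A|\le1$ and that $h_\emptyset$ is constant. Let $M_k$ be the supremum of $|h|_k$ over all $|\phi|\le1$. Then $M_0=1$, and (2.4) gives $M_k\le\sum_{j=1}^kc_0^{j/2}M_{k-j}$ for $k\ge1$. The claim follows by induction. □

Set $\rho=e^{-b}/(8\sqrt{c_0})$ and $\|h\|=\sum_{k\ge0}\rho^k|h|_k$.

**Lemma 3.** *We have $\|hh'\|\le\|h\|\|h'\|$. For either score and every $z$, $\|u(z;\cdot)\|\le2b$.*

*Proof.* Since $h(S\setminus J)=\sum_{A\subseteq J}\Delta_Ah(S)$, the product $hh'$ satisfies (2.3) with $a_A=\Delta_Ah(S)$ and $h_A=h'$. Thus $|hh'|_k\le\sum_j|h|_j|h'|_{k-j}$, which proves the first claim.

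For the posterior averaged score, apply Lemma 2 to $\phi=b^{-1}\log g(z|\theta)$. For the predictive score, let $h(S)=1-\langle g(z|\theta)\rangle_S$. Lemma 2 gives

$$\|h\|\le1-e^{-b}+\sum_{k\ge1}(e^{-b}/4)^k\le1-e^{-b}/2 .$$

Therefore $u=-\sum_{j\ge1}h^j/j$ has norm at most $b+\log2$. □

**Lemma 4.** *For either score and every $S$, the matrix with zero diagonal and off-diagonal entries*

$$H_{ij}=u(z_i;S\setminus i)-u(z_i;S\setminus\{i,j\})$$

*has operator norm at most $C$.*

*Proof.* Write $u(z_i;\cdot)=\chi(\langle\phi_i\rangle)$, where $(\chi,\phi_i)$ is $(\log,g_i)$ or $(\mathrm{identity},\log g_i)$. Put $a_i=\langle\phi_i\rangle_{S\setminus i}$ and $\psi_i=(\phi_i-a_i)X_i$. Then $\langle\psi_i\rangle_S=0$, and $\psi_i$ is a smooth function of $X_i$ with derivative bounded by $2b+1$. Define

$$A_{ij}=\frac{\operatorname{Cov}_S(\psi_i,X_j)}{\langle X_i\rangle_S\langle X_j\rangle_S},\qquad\Gamma_{ij}=\frac{\operatorname{Cov}_S(X_i,X_j)}{\langle X_i\rangle_S\langle X_j\rangle_S}.$$

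Apply Lemma 1 to linear combinations of the $\psi_i$ and of the $X_j$. With Cauchy–Schwarz, this bounds the operator norms of both matrices by $C$. For $i\ne j$,

$$\langle\phi_i\rangle_{S\setminus\{i,j\}}-a_i=\frac{A_{ij}}{1+\Gamma_{ij}},\qquad1+\Gamma_{ij}\ge e^{-b}.$$

Taylor's theorem now gives $|H_{ij}+\chi'(a_i)A_{ij}|\le C(A_{ij}^2+\Gamma_{ij}^2)$. The right side has bounded row and column sums, so the remainder has bounded operator norm by Schur's test. Deleting the diagonal of the main term at most doubles its norm. □

### 2.4 Extrapolation to leave-one-out

We first let the sample size be Poisson. Let $\Pi$ be a Poisson process with intensity $\mu=nF$. For a bounded function $w(z;S)$, define

$$\mathcal E(w)=\sum_{i\in\Pi}w(z_i;\Pi\setminus i)-\int w(z;\Pi)\,d\mu(z),\qquad s_w^2=\sum_{i\in\Pi}w(z_i;\Pi\setminus i)^2,$$

$$N(w)=\sum_{i\ne j}\{w(z_i;\Pi\setminus i)-w(z_i;\Pi\setminus\{i,j\})\}^2 .$$

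On the event $|\Pi|=n$, the errors in (2.1) and (2.2) are exactly $\mathcal E(D)$ and $\mathcal E(D^2)$.

Let $T_th(S)$ be the expectation of $h$ after each point of $S$ is deleted independently with probability $t$, and an independent Poisson process $\Pi'$ of intensity $t\mu$ is added. This operation preserves the law of $\Pi$. On $w(z;S)$, it acts with $z$ fixed.

We use the following standard facts (Last, 2016; Last and Penrose, 2017). A square-integrable $h(\Pi)$ has an orthogonal chaos expansion $h=\sum_{m\ge0}h_m$, with $T_th=\sum_m(1-t)^mh_m$. It satisfies the Poincaré inequality

$$\operatorname{Var}h\le E\sum_{i\in\Pi}(\Delta_ih)^2.\tag{2.6}$$

For bounded $h$ and $w$, the Mecke formula and the Skorokhod isometry give

$$E\sum_{|I|=k}(\Delta_Ih)^2=\sum_m\binom mkEh_m^2,\tag{2.7}$$

$$\max\{E\mathcal E(w)^2,\;EN(w)\}\le\int\sum_m(m+1)\,Ew_m(z;\Pi)^2\,d\mu(z).\tag{2.8}$$

Put $\tau=\delta/(50\sqrt n)$. From now on, $w$ is either $D$ or $D^2/b$. In both cases $|w|\le|D|\le b$, and Lemma 3 gives $\|w(z;\cdot)\|\le16b$. Write $s=s_D$, so that $s_w\le s$.

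The next lemma adapts the Chebyshev method for inverting noise on low-degree functions; see Eskenazis and Ivanisvili (2020).

**Lemma 5.** *There are an integer $2\le r\le CL^{3/2}$, nodes $t_0,\ldots,t_r\in[r^{-2},1/2]$, and coefficients $\gamma_l$ with $1\le\gamma:=\sum_l|\gamma_l|\le\cosh4$, such that $\bar w=\sum_l\gamma_lT_{t_l}w$ satisfies*

$$E\mathcal E(w-\bar w)^2\le\tau,\qquad EN(w-\bar w)\le\tau .$$

*Proof.* For $1\le k\le m$, (2.7) gives

$$Ew_m^2\le C\,k!\,\rho^{-2k}\Big/\binom mk\le C\Big(\frac{k^2}{\rho^2m}\Big)^k .$$

Taking $k=\lfloor\rho\sqrt m/e\rfloor$ shows that $Ew_m^2\le Ce^{-c\sqrt m}$, uniformly in $z$. If that choice is zero, the bound follows from $|w|\le b$.

Take the extremal nodes of the Chebyshev polynomial of degree $r$ on $[r^{-2},1/2]$. Let $\gamma_l$ be the Lagrange coefficients for evaluation at zero, so that $\sum_l\gamma_lq(t_l)=q(0)$ whenever $\deg q\le r$. These coefficients alternate in sign. Hence $\gamma$ is the value of the standard Chebyshev polynomial at

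$$\frac{1+2r^{-2}}{1-2r^{-2}}\le1+8r^{-2}\le\cosh(4/r),$$

and so $1\le\gamma\le\cosh4$.

For $m\ge1$, the monomial $x^m$ is within $2e^{-r^2/(2m)}$ of a polynomial of degree at most $r$ on $[-1,1]$ (Sachdeva and Vishnoi, 2014, following Newman and Rivlin). Therefore

$$\Big|1-\sum_l\gamma_l(1-t_l)^m\Big|\le Ce^{-r^2/(2m)},$$

and the left side vanishes for $m=0$. By (2.8), both expectations in the lemma are at most

$$Cn\sum_{m\ge1}(m+1)\exp(-r^2/m-c\sqrt m)\le Cn\exp(-cr^{2/3}).$$

This is at most $\tau$ for a suitable $r\le CL^{3/2}$. □

**Lemma 6.** *For $0<t\le1/2$ and $|\lambda|\le1/(2b)$,*

$$E\exp\big[t\{\lambda\mathcal E(T_tw)-2\lambda^2T_t(s^2)\}\big]\le1,\qquad N(T_tw)\le t^{-1}T_t(s^2).$$

*Proof.* Split $\Pi$ into retained points $R$ and deleted points $V$. These are independent Poisson processes, and $V$ has intensity $t\mu$. Put

$$\zeta(z;R)=E_{\Pi'}w(z;R+\Pi'),\qquad Q=\sum_{i\in\Pi}T_t(w^2)(z_i;\Pi\setminus i).$$

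Given $\Pi$, the set $R\setminus i$ is independent of whether $i$ is deleted. It follows that

$$E\Big[\sum_{i\in V}\zeta(z_i;R)-t\int\zeta(z;R)\,d\mu\;\Big|\;\Pi\Big]=t\,\mathcal E(T_tw),\qquad E\Big[\sum_{i\in V}\zeta(z_i;R)^2\;\Big|\;\Pi\Big]\le tQ .$$

Similarly, $(1-t)Q$ is the contribution of the retained points to $T_t(s_w^2)$. Thus $(1-t)Q\le T_t(s^2)$.

Given $R$, the product $\prod_{i\in V}\{1+\lambda\zeta(z_i;R)\}$ has mean $\exp(\lambda t\int\zeta\,d\mu)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,

$$E\exp\Big[\lambda\Big\{\sum_V\zeta-t\int\zeta\,d\mu\Big\}-\lambda^2\sum_V\zeta^2\Big]\le1 .$$

Jensen's inequality, conditionally on $\Pi$, gives the first claim.

For the second claim, fix $\Pi$ and $i$. The variable $Y=\zeta(z_i;R\setminus i)$ is a function of the independent retention indicators $\epsilon_j$. The $(i,j)$ difference in $N(T_tw)$ is

$$EY-E(Y|\epsilon_j=0)=t^{-1}\operatorname{Cov}(Y,\epsilon_j).$$

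By Bessel's inequality, its squares sum over $j$ to at most $(1-t)t^{-1}EY^2$. Summing over $i$ gives $N(T_tw)\le(1-t)Q/t$. □

Lemma 6 involves the disagreement between the models on perturbed data. We must compare this with the observed disagreement $s$. Put

$$\omega=\gamma^{-1}\sum_l|\gamma_l|\,T_{t_l}(s^2).$$

**Lemma 7.** *There is a nonrandom $\kappa\ge1$ such that, with probability at least $1-11\tau$,*

$$\omega\le2\kappa^2\qquad\text{and}\qquad\kappa\le8s+CL^{5/2}.$$

*Proof.* We use a truncated version of the Poincaré iteration of Gromov and Milman (1983).

*Step 1: increments.* Let $H$ be the difference of the matrices in Lemma 4 for the two models. Then $N:=N(D)=\sum_{i,j}H_{ij}^2$. With $D_i=D(z_i;\Pi\setminus i)$ and $s_j=s(\Pi\setminus j)$,

$$s^2-s_j^2=D_j^2+2\sum_iD_iH_{ij}-\sum_iH_{ij}^2 .$$

Lemma 4 and the triangle inequality provide $C_1=C_1(\alpha,b)\ge1$ such that

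$$|s-s_j|\le C_1,\qquad\sum_j(s^2-s_j^2)^2\le C_1(s^2+N).$$

For $a>0$, set $Y_a=\max(s,a)$. Since $|\Delta_jY_a|\le|s^2-s_j^2|/Y_a$,

$$\sum_j(\Delta_jY_a)^2\le C_1(1+N/a^2).\tag{2.9}$$

The functional $\sqrt{N(\cdot)}$ is a seminorm. Thus Lemma 6 gives $N\le v\omega+2N(D-\bar D)$, with $v=2\gamma^2r^2$. Because $T_t$ preserves the law of $\Pi$, Jensen's inequality and Lemma 5 give, for $x\ge0$,

$$E(\omega-x)_+\le E(s^2-x)_+,\qquad E(N-vx)_+\le vE(s^2-x)_++2\tau .\tag{2.10}$$

*Step 2: a tail recursion.* Let $x\ge a$, and suppose that $G=\{\pm(Y_a-x)\}_+$ vanishes with probability at least $1/2$. Then $EG^2\le2\operatorname{Var}G$. All the increments $\Delta_jG$ vanish unless $\pm(s-x)>-C_1$. Apply (2.6) and (2.9), and use (2.10) at level $16a^2$. With $\sigma^2=34C_1v$, this gives

$$EG^2\le\sigma^2P\{\pm(s-x)>-C_1\}+\frac{\sigma^2}{a^2}\{E(s^2-16a^2)_++\tau\}.\tag{2.11}$$

Let $M$ be a median of $s$, and put

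$$h=C_1+2\sigma,\qquad J=\lceil\log_2(b^2n/\tau)\rceil .$$

Then $1\le Jh\le CL^{5/2}$. Also $Es^2\le b^2n$.

*Step 3: the upper tail.* Set $U(a)=E(s-a)_+^2$. For $a\ge M+h$, use (2.11) with the plus sign and $x=a$. Here $\sigma^2/a^2\le1/4$ and $(s^2-16a^2)_+\le2(s-a)_+^2$. After rearranging, Markov's inequality gives

$$U(a)\le2\sigma^2P(s>a-C_1)+\tau\le\tfrac12U(a-h)+\tau .$$

Iteration yields $U(M+Jh)\le3\tau$. Define $\kappa=4(M+Jh)$. Then $E(s^2-\kappa^2)_+\le6\tau$, so (2.10) implies $P(\omega>2\kappa^2)\le6\tau$.

*Step 4: the lower tail.* If $M<4Jh$, then $\kappa\le20Jh$ and we are done. Otherwise take $a=M/2$. Since $M+Jh\le5M/4$,

$$E(s^2-16a^2)_+\le8U(M+Jh)\le24\tau .$$

Set $U^-(x)=E(x-Y_a)_+^2$. For $a\le x\le M$, use (2.11) with the minus sign. Now $\sigma^2/a^2\le1/16$, so Markov's inequality gives

$$U^-(x)\le\tfrac12U^-(x+h)+2\tau .$$

Since $U^-(M)\le M^2/4\le b^2n$, iteration yields $U^-(M-Jh)\le5\tau$. On the event $s\le M/2$, we have $M-Jh-Y_a\ge M/4\ge1$. That event therefore has probability at most $5\tau$. Outside it, $\kappa\le8s+4Jh$. □

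**Proof of Theorem 2.1.** By Jensen's inequality, the outer factor $t_l$ in the exponential bound of Lemma 6 may be reduced to $r^{-2}$. Average the exponents with weights $|\gamma_l|/\gamma$, using $\lambda\operatorname{sign}(\gamma_l)$ at node $l$. Convexity gives

$$E\exp\big[r^{-2}\{\lambda\gamma^{-1}\mathcal E(\bar w)-2\lambda^2\omega\}\big]\le1,\qquad|\lambda|\le1/(2b).$$

Use both signs of the nonrandom value $\lambda=\min\{1/(2b),L^2/\kappa\}$. With probability at least $1-2\tau$,

$$|\mathcal E(\bar w)|\le\gamma\{2\lambda\omega+\lambda^{-1}r^2\log(1/\tau)\}.$$

Here $r^2\log(1/\tau)\le CL^4$. By Lemma 5, $|\mathcal E(w-\bar w)|\le1$ with probability at least $1-\tau$. Combine these bounds with Lemma 7. Outside an event of probability $17\tau$, both choices of $w$ satisfy

$$|\mathcal E(w)|\le C(L^2\kappa+L^4)\le C(L^2s+L^{9/2}).$$

Finally, $P(|\Pi|=n)\ge1/(e\sqrt n)$. Conditionally on this event, the points form an i.i.d. sample from $F$. The conditional failure probability is at most $17e\sqrt n\,\tau<\delta$. □

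### 2.5 Two simple examples

Both integration over the posterior and a restriction on the prior are needed.

**Proposition 2.2.** *With $\alpha$ and $b$ fixed, each of the following occurs for arbitrarily large $n$, with probability bounded away from zero.*

*(a) Conditions C1–C3 hold and the score is the log likelihood at the posterior mode, but $s_{12}\le1$ and $|\hat\eta_{12}-\eta_{12}|\ge cn^{1/16}$.*

*(b) The score is predictive and all conditions hold except log-concavity of one prior, but $s_{12}\le\sqrt n$, $\eta_{12}\le0$ and $\hat\eta_{12}\ge n/20$.*

*Proof.* (a) For a large integer $q$, put $m=q^4$, $d=q^{12}$, $n=md$ and $\Lambda=q^9$. An observation consists of a uniform group label $x\in\{1,\ldots,d\}$ and an independent fair sign $\epsilon$. Both models use the logistic likelihood $e^{\epsilon\theta_x}/(2\cosh\theta_x)$ on $[-1,1]^d$.

The priors are products. In each coordinate, the negative log density interpolates $\Lambda\theta^2/2$ linearly, on $\Lambda^{-1}\mathbb Z$ for model 1 and on $3\Lambda^{-1}\mathbb Z$ for model 2. Both priors are log-concave.

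With probability tending to one, all group sizes lie in $[m/2,2m]$. Condition on such sizes. Consider a group with size $N$ and sign total $T$, and let $\varrho(T)\in\{-1,0,1\}$ be the residue of $T$ modulo 3.

At a grid point, the two penalties have subdifferentials $\Lambda\theta+[-\frac12,\frac12]$ and $\Lambda\theta+[-\frac32,\frac32]$. The log likelihood has derivative $T-N\tanh\theta$, and $N(N+1)/\Lambda<1/2$. The modes are therefore exactly $T/\Lambda$ and $\{T-\varrho(T)\}/\Lambda$. The same formulas hold after one deletion. Hence

$$D((x,\epsilon);S)=\epsilon\varrho(T_x)/\Lambda+O\{(|T_x|+1)/\Lambda^2\}.$$

It follows that $s_{12}^2=O(n/\Lambda^2)=o(1)$. Since $E|T_x|=O(\sqrt m)$ and $n\sqrt m/\Lambda^2=1$, we also have $\eta_{12}=O_p(1)$ and

$$\hat\eta_{12}=\Lambda^{-1}\sum_x\xi_x+O_p(1),\qquad\xi=\tfrac{N+T}2\varrho(T-1)-\tfrac{N-T}2\varrho(T+1).$$

Up to $O(|T|)$, $\xi$ equals $-N$ when 3 divides $T$, and $N/2$ otherwise. The residue of $T$ is asymptotically uniform. The $\xi_x$ are thus independent, bounded by $2m$, and have variances at least $cm^2$. The Berry–Esseen theorem gives $|\sum_x\xi_x|\ge cm\sqrt d$ with probability at least $3/4$. Finally, $m\sqrt d/\Lambda=n^{1/16}$.

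(b) Let $F$ be uniform on $\{-1,1\}^d$, and take densities relative to $F$. Model 2 is the true density $1$. Model 1 has density $1+\theta'z/2$ on the simplex, with a uniform prior on its vertices. Vertex $j$ has likelihood proportional to $3^{T_j}$, where the counts $T_j$ of plus signs are independent $\mathrm{Bin}(n,1/2)$ variables.

Put $k=\lfloor0.7n\rfloor$, $q=P(T_1\ge k)$ and $d=\lfloor1/(4q)\rfloor$. For $t\le k$, we have $P(T_1=t-1)\le\frac73P(T_1=t)$. Hence

$$E\big[3^{T_1-k}1\{T_1<k\}\big]\le q\sum_{l\ge1}(7/9)^l=3.5q .$$

For a given $j$, with probability at least $1/2$, all other counts are below $k$ and $\sum_{l\ne j}3^{T_l-k}\le4$. For fixed $J$ and large $n$, the ratios of successive binomial probabilities also give $P(T_j\ge k+J)\ge c_Jq$. The intersections of these two independent events are disjoint in $j$. One of them therefore occurs with probability at least $c_J/16$.

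In that case, every leave-one-out posterior puts mass at least $1-12\cdot3^{-J}$ on vertex $j$. Thus

$$\hat\eta_{12}/n\ge0.7\log\tfrac32+0.3\log\tfrac12-O(3^{-J})-o(1)>1/20$$

for a sufficiently large fixed $J$. Since model 2 is true, $\eta_{12}\le0$. Also $|D_i|\le\log2$, so $s_{12}\le\sqrt n$. □

## 3 Averaging and Selection of Fitted Models

Consider $K$ candidates and the predictive score. Write $\ell_k=\sum_i\log p_k(y_i|y_{-i})$ and $\beta=e^{-b}/8$. Let $\hat w$ maximize

$$Q(w)=\sum_kw_k\ell_k+\frac\beta2\sum_{j,k}w_jw_ks_{jk}^2\tag{3.1}$$

over probability vectors. This is a concave quadratic program, because the double sum is twice a sum of variances under $w$. It uses the same leave-one-out densities as stacking (Yao et al., 2018). Its form, and the optimality argument below, come from Q-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018).

**Theorem 3.1.** *Let the data be as in Theorem 2.1, and let all $K$ candidates satisfy C1–C3 with common $\alpha$, $b$ and $g_0$. Let $0<\delta\le1/2$. With probability at least $1-\delta$, the density $\hat p=\sum_k\hat w_kp_k(\cdot|y)$ satisfies*

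$$\mathrm{KL}(F,\hat p)\le\min_k\mathrm{KL}(F,p_k(\cdot|y))+\frac{C\log^{9/2}(nK/\delta)}n .$$

The benchmark is the best candidate for the sample actually observed, fitted to all of it. Even when the candidates are fixed densities, the minimax remainder is of order $(\log K)/n$ (Lecué, 2006). Fitting the candidates on the same data thus costs at most logarithmic factors, whatever their dimensions.

*Proof.* Put $L=\log(nK/\delta)$, and apply Theorem 2.1 to all pairs with failure probability $\delta/K^2$. The arithmetic–geometric mean inequality gives $R\le CL^{9/2}$ such that, for all $j,k$,

$$\eta_{jk}\ge\ell_j-\ell_k-\beta s_{jk}^2-R,\qquad nE_{\tilde y}(u_j-u_k)^2\ge\tfrac12s_{jk}^2-R.\tag{3.2}$$

If a variable $U$ takes values in an interval of length $b$, then

$$\log Ee^U\ge EU+\tfrac12e^{-b}\operatorname{Var}U .$$

Indeed, on $[0,1]$ the second derivative of $t\mapsto\log Ee^{tU}$ is a variance under a law whose relative density is at least $e^{-b}$.

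Apply this to the values $u_j(\tilde y;y)$ under $\hat w$. For every $k$, (3.2) then gives

$$nE_{\tilde y}\log\frac{\hat p(\tilde y)}{p_k(\tilde y|y)}\ge\sum_j\hat w_j(\ell_j-\ell_k-\beta s_{jk}^2)+\beta\sum_{j,l}\hat w_j\hat w_ls_{jl}^2-2R .$$

The two sums on the right add up to $\nabla Q(\hat w)'(\hat w-e_k)$, where $e_k$ is the $k$th vertex of the simplex. This is nonnegative because $\hat w$ is a maximizer. □

**Corollary 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $F$ has a density $f\le e^bg_0$. Let $\hat k$ maximize $\ell_k$. With probability at least $1-\delta$, for all $0<\epsilon\le1$,*

$$\mathrm{KL}(F,p_{\hat k}(\cdot|y))\le(1+\epsilon)\min_k\mathrm{KL}(F,p_k(\cdot|y))+\frac{C\log^{9/2}(nK/\delta)}{\epsilon n}.$$

*Proof.* Write $d_k=\mathrm{KL}(F,p_k(\cdot|y))$ and $x_k=\log\{p_k(\tilde y|y)/f(\tilde y)\}$. Since $x_k\ge-2b$,

$$d_k\ge E_{\tilde y}(e^{x_k}-1-x_k)\ge\tfrac12e^{-2b}E_{\tilde y}x_k^2 .$$

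On the event used in the preceding proof, (3.2) therefore gives $s_{jk}^2\le Cn(d_j+d_k)+2R$. Since $\ell_{\hat k}\ge\ell_k$, (2.1) implies

$$n(d_{\hat k}-d_k)\le C(L^2s_{\hat kk}+L^{9/2})\le\frac\epsilon3\,n(d_{\hat k}+d_k)+\frac{CL^{9/2}}\epsilon .$$

Rearranging completes the proof. □

Under these conditions, selection by the pseudo-Bayes factor is therefore asymptotically efficient whenever $n\min_kd_k$ grows faster than $\log^{9/2}(nK)$ in probability. The candidates and their dimensions may change with $n$.

## 4 Conclusion and Discussion

### 4.1 Conclusion

For i.i.d. data and models satisfying C1–C3, the evidence for one fitted model over another can be judged against their observed disagreement. In particular, one may discard model $k$ whenever some $j$ satisfies

$$\ell_j-\ell_k>C(L^2s_{jk}+L^{9/2}),\qquad L=\log(nK/\delta).$$

The best fitted model survives with probability at least $1-\delta$. If a single prediction is required, the weights (3.1) compete with that model up to a polylogarithmic term divided by $n$.

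### 4.2 Discussion

**Choice of discrepancy.** In regular fixed-dimensional models, the three discrepancies of Zhou (2011) have the same leading bias correction. Theorem 2.1 and Proposition 2.2(a) separate them in growing dimension. Leave-one-out comparisons obey (2.1) for the two that integrate over the posterior, but need not do so for the posterior mode.

**Constants.** Our constants grow rapidly with $b$, and we do not claim that the logarithmic powers are optimal. The theorem gives the order of a sufficient threshold, not a numerical table for routine use.

**Scope.** Unbounded likelihood ratios and dependent observations are not covered. Using WAIC or a trace penalty in place of exact leave-one-out scores would require a separate bound on that approximation.
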